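# Adaptive appointment templates for community-based chronic care

Claude

*Autonomous unpublished manuscript*

This paper studies the chronic care model of Deo et al. (2013), in which $I$ patients with a hidden, progressive disease share $C$ appointment slots per period. We allow any number of health states and imperfect treatment. We fix the disease rates and the number of visits per patient per year, let $I$ grow, and compare long-run average health. We assume that, when capacity is enforced only on average, it is optimal to prescribe one positive, finite revisit interval per diagnosis. We prove that this assumption holds when capacity is sufficiently tight and treatment is most valuable in the worst state. For almost every instance satisfying it, and for $C=O(\sqrt I)$, we construct a policy whose loss against the optimal dynamic policy, *summed over all patients*, is bounded independently of $I$. The policy reserves slots by diagnosis, gives each departing patient a firm date, and never reschedules. It adjusts only the mix of future reservations. Some adjustment is necessary: reservations fixed at the outset lose at least order $I^{1/3}$. With three or more health states, the myopic heuristic loses order $I$ on almost every such instance.

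Key words: capacity allocation, chronic disease, appointment templates, restless bandits, delay equations

---

## 1. Introduction

In chronic care, today's schedule determines tomorrow's demand. A patient who is seen late is more likely to be found sick and may then need to return sooner. Deo et al. (2013) capture this interaction in a stochastic dynamic program. Their structural results concern two health states or perfect treatment. For the general model they propose a myopic heuristic that ranks all patients anew in every period. In their experiments it gains up to 15% over a practice that sets return dates first and deals with capacity afterwards.

Two questions remain. How close to optimal can a tractable policy come in the general model? And how much coordination between clinical and operational decisions does that require?

We answer both for large panels whose periods are short relative to the time between visits. The answers apply to instances with an *interval plan*: the problem with capacity enforced on average is solved by one positive, finite revisit interval per diagnosis.

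The paper makes three contributions. First, we construct an *adaptive template policy* that, under a rank condition, loses $O(1+C^2/I)$ quality adjusted life years (QALYs) per unit time over the whole community. For $C=O(\sqrt I)$, including a single slot per period, this is $O(1/I)$ per patient. The benchmark is the fully dynamic optimum, although our policy commits to each appointment at the preceding visit. Second, we prove that the rank condition always holds with two health states and holds for almost every instance with more. No indexability, global attractor or local stability assumption is needed. Third, we prove that a fixed template loses at least order $I^{1/3}$ and that, with three or more states, the myopic heuristic generically loses order $I$. The reason a fixed template fails is structural: at the optimal intervals, the transition matrix between successive diagnoses is always singular.

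Related work is reviewed in §2 and the model is given in §3. The optimal policy is bounded in §4. The template policy is analyzed in §5 and compared with the alternatives in §6. Limitations and open questions are in §7. Proofs are collected in the Appendix.

## 2. Literature review

Three streams of work bear on our results.

**Chronic care and inspection literature.** The model is due to Deo et al. (2013). Savelsbergh and Smilowitz (2015) study cohort schedules for the same setting with time-of-day preferences. Mate et al. (2020) and Niño-Mora and Pellitero García (2026) study Whittle indices for two-state patients. Adelman et al. (2026) optimize population health under a capacity constraint imposed in expectation. Inspection intervals that depend on the last observed state are classical for a single unit (Luss 1976). We ask how accurately such intervals can be delivered to a whole panel under a hard constraint.

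**Restless bandit literature.** Our upper bound is the relaxation of Whittle (1988). With a single slot, Guha et al. (2010) use its interval structure to obtain constant-factor approximations for related hidden-state problems. With a fixed finite arm model and $C$ proportional to $I$, Weber and Weiss (1990) prove asymptotic optimality under a global attractor condition, and Hong et al. (2023) obtain total loss $O(\sqrt I)$ without it. Under non-degeneracy and local stability, the loss is exponentially small (Hong et al. 2024), and it is bounded for general weakly coupled problems (Hong et al. 2026).

These asymptotic results do not cover our regime, where $C/I\to0$ and the number of periods between visits diverges. Their policies also choose the current period's arms from the current state, so they do not provide firm dates. We borrow one device from Hong et al. (2023): simulating an arm's state until it agrees with the true state.

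**Delay systems literature.** We use the stabilization criterion of Pandolfi (1975); see also Olbrot (1978). The queue equations to which we apply it, and the proof that they generically meet the criterion, are specific to the present model.

## 3. Model

### 3.1. Disease progression and treatment

Health states are $0,\dots,K$, where $K\ge1$ and $0$ is best. Distributions are row vectors, $e_h$ is a unit row vector, $\mathbf 1$ is the column of ones, and $\mathrm{Id}$ is the identity matrix.

Between visits, patients evolve independently according to an upper triangular generator $A$. We assume that $A_{hh}<0$ for $h<K$ and that every state is reachable from $0$. A visit reveals the current state, called the *diagnosis*, and then applies a lower triangular stochastic matrix $Q$, with $Q_{h0}>0$ for all $h$. A patient diagnosed in state $h$ a time $a$ ago has *record* $(h,a)$ and information vector
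$$\pi_h(a)=e_hQe^{aA}.$$
All its entries are positive for $a>0$. A patient in state $k$ earns QALYs at rate $b_k$.

### 3.2. Capacity allocation

The provider has $c>0$ visits per patient per unit time. They are offered in batches of $C\le I$ slots at epochs $\delta,2\delta,\dots$, where $\delta=C/(cI)$. A policy selects at most $C$ patients at each epoch, using all past observations. Initial records are arbitrary.

This is the model of Deo et al. (2013) with progression matrix $e^{\delta A}$ and per-period scores $\int_0^\delta e^{-aA}b\,da$, except that we use the long-run average criterion. Let $J$ be the lower limit of a policy's expected total QALYs per unit time, and let $J^*$ be its supremum over policies. We call $(A,Q,b,c)$ an *instance*. Constants may depend on the instance but never on $I$ or $C$.

### 3.3. Reward

Define
$$V=\int_0^\infty e^{aA}(b-b_K\mathbf 1)\,da,\qquad r=(Q-\mathrm{Id})V.$$
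Thus $r_h$ is the gain from treating state $h$ once, if no further visit follows. Note that $r_0=0$ and $AV=b_K\mathbf 1-b$.

## 4. Analysis of the optimal policy

For $\tau\in(0,\infty)^{K+1}$, let $\Pi$ be the matrix with rows $\Pi_h=\pi_h(\tau_h)$. Let $f$ be the positive row vector with
$$f\Pi=f,\qquad \sum_hf_h\tau_h=1.$$
A patient who always returns $\tau_h$ after diagnosis $h$ receives that diagnosis at rate $f_h$.

**DEFINITION 1.** An *interval plan* consists of such a $\tau$ with $\sum_hf_h=c$, numbers $\lambda,\gamma>0$ and a column vector $w$, such that for every $h$
$$\ell_h(a):=\lambda+\gamma a-r_h+w_h-\pi_h(a)w\ \ge 0\quad(a\ge0),\qquad \ell_h(\tau_h)=0. \tag{1}$$
The plan is *strict* if, for every $h$, $\tau_h$ is the only zero of $\ell_h$ and $\ell_h''(\tau_h)>0$.

These are the optimality conditions for one patient who pays $\lambda$ per visit, with the price set so that demand equals capacity. Weighting the equalities in (1) by $f$ gives $fr=\gamma+\lambda c$. Put
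$$\bar J=I(b_K+\gamma+\lambda c),\qquad \xi=Aw-\gamma\mathbf 1.$$
In sums over visits, $(h,a)$ denotes the record just before the visit.

**PROPOSITION 1.** *Given an interval plan, every policy satisfies*
$$\bar J-J=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\sum_{\text{visits by }T}\ell_h(a)+\lambda\,\#\{\text{empty slots by }T\}+\gamma\sum_ia_i(T)\Big], \tag{2}$$
*where $a_i(T)$ is the time since Patient $i$'s last visit. Hence $J^*\le\bar J$. Moreover, $\Pi\xi=0$ and $\xi\neq0$, so $\Pi$ is singular.*

An empty slot therefore costs a constant, whereas a small timing error costs only its square. Bounded loss is achieved if almost all slots are filled and timing errors stay of order $I^{-1/2}$.

**PROPOSITION 2.** *If $r_K>r_h$ for all $h<K$, then a strict interval plan exists for every sufficiently small $c$.*

If $b_h>b_K$ for all $h<K$, the hypothesis holds for every two-state model and for all treatments sufficiently close to perfect. It can also hold far from perfect treatment. Take the moderate persistent estimates $\mathcal P,\mathcal Q$ and the linear scores in the manuscript of Deo et al. (2013), with $A=\mathcal P-\mathrm{Id}$. Then $r\approx(0,1.29,1.05,1.92)$ quality adjusted months.

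## 5. Adaptive template policy

A *template* labels each slot with a diagnosis. A patient who is diagnosed in state $h$ takes the first unbooked slot labelled $h$. Labels are fixed a time $L$ in advance, where $L\ge2\tau_{\max}$ is any constant.

### 5.1. Feedback rule

Let $q_h(t)$ be the number of patients waiting in class $h$, minus its initial value. Let slots be labelled $h$ at rate $If_h+u_h(t-L)$. Both $q$ and $u$ lie in the space $\mathcal H$ of row vectors with sum zero. The Appendix shows that, up to noise and controlled errors,
$$q'(t)=u(t-L)(\Pi-\mathrm{Id})+d(t)\Pi A,\qquad d_h(t)=q_h(t-\tau_h)-\int_{t-\tau_h}^tu_h(\sigma-L)\,d\sigma. \tag{3}$$
Here $d_h/(If_h)$ approximates the lateness of class $h$, and $d\,\Pi A$ is the effect of lateness on diagnoses.

For complex $s$, put $D(s)=\operatorname{diag}(e^{-s\tau_h})$ and $G(s)=\operatorname{diag}(\int_0^{\tau_h}e^{-sa}da)$. Call a vector *constant* if it is a multiple of $\mathbf 1$.

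**Condition (R).** Whenever $\operatorname{Re}s\ge0$, $z\in\mathbb C^{K+1}$, and both
$$sz-D(s)\Pi Az\qquad\text{and}\qquad(\Pi-\mathrm{Id})z-G(s)\Pi Az \tag{4}$$
are constant, $z$ is constant.

Write $v=(q,u)$ and $R=L+4\tau_{\max}+1$, and let $v_t$ denote the path of $v$ over $[t-R,t]$.

**LEMMA 1.** *Under (R), there is a bounded linear map $F:C([-R,0],\mathcal H^2)\to\mathcal H$ such that (3), together with $u'(t)=F(v_t)$, is exponentially stable.*

The map $F$ does not depend on $I$ or $C$. It is integration against a matrix of finite signed measures, so it also applies to paths with jumps.

### 5.2. The policy

The policy runs in long cycles and uses a small constant $\varepsilon>0$. Below, time is measured from the start of a cycle and $|\cdot|$ is the maximum norm. Steps 1–3 describe routine operation. The other steps handle start-up and restarts.

**Step 0.** Choose integers $N_h$ within $1$ of $If_h\tau_h$ that sum to $I$. Distribute class-$h$ tickets $1,\dots,N_h$, one ticket per patient. The holder of class-$h$ ticket $m$ gets a *provisional* record showing diagnosis $h$ at time $(m-N_h)/(If_h)$, which we regard as the ticket's issue time. Set $v(t)=0$ for $t\le0$.

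**Step 1.** Let $X_h(t)$ count recorded diagnoses $h$ in $(0,t]$, and let $S_h(t)$ count slots in $(0,t]$ labelled $h$. Set
$$q=X-S,\qquad u'(t)=F(v_t),\qquad Y(t)=Ift+\int_0^tu(\sigma-L)\,d\sigma.$$

**Step 2.** Label the slots of epoch $t$ at time $\max(0,t-L)$, one at a time. Give each to a class maximizing $Y_h(t)$ minus the number of labels $h$ assigned so far.

**Step 3.** The $m$th slot labelled $h$ belongs to class-$h$ ticket $m$. At a visit, treat the patient, record the diagnosis $k$, and issue the next class-$k$ ticket together with its date.

**Step 4.** If the record $(h,a)$ is provisional, record an independent draw $k\sim\pi_h(a)$ in Step 3 instead. If the draw equals the true diagnosis, the record ceases to be provisional. Treatment always follows the true diagnosis.

**Step 5.** Stop after the first epoch $\theta$ at which $\theta\ge I$ or $\sup_{t\le\theta}|v(t)|>\varepsilon I$. Honor all outstanding bookings, and start the next cycle at the first epoch at or after $\theta+L$. At the outstanding visits, issue that cycle's Step 0 tickets.

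The dates of Step 0 tickets are known in advance because the first $L$ time units of every template are deterministic.

### 5.3. Performance

**THEOREM 1.** *Suppose the instance has an interval plan satisfying (R), and fix $L\ge2\tau_{\max}$. There are constants $\varepsilon,\kappa,B>0$ such that, whenever $C\le\kappa I$, the adaptive template policy is feasible, gives each patient a firm date at the preceding visit, and satisfies*
$$J^*-J\ \le\ \bar J-J\ \le\ B\,(1+C^2/I).$$

For $C=O(\sqrt I)$, the theorem determines the optimal value up to an additive constant. It also bounds by a constant the value of all freedom to reorder or reschedule patients. The next result shows that (R) excludes almost nothing.

**THEOREM 2.** *If $K=1$, every interval plan satisfies (R). For every $K$ and every $A$, and for Lebesgue-almost every $(Q,b,c)$, every interval plan is strict and satisfies (R).*

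## 6. Comparison with fixed templates and the myopic heuristic

### 6.1. Fixed templates

A *fixed template* is any deterministic labelling of the slots, which need not be periodic. The provider may select patients dynamically and may leave slots empty. An *override* is a visit whose label differs from the patient's last true diagnosis. Let $\nu$ be the upper limit of the expected number of overrides per unit time.

**THEOREM 3.** *Suppose the instance has a strict interval plan. There is $\kappa>0$ such that, for $I\ge1/\kappa$, every policy operating with a fixed template satisfies*
$$\bar J-J+\nu\ \ge\ \kappa I^{1/3}.$$

The adaptive policy makes $O(1)$ overrides per unit time, all due to provisional records. Granting a fixed template the same allowance leaves its loss unbounded.

The cause is the singularity of $\Pi$. Since $\Pi Aw=\gamma\mathbf 1$, equation (3) with $u=0$ has a characteristic root at zero. In one direction the queues therefore have no linear restoring force, and diagnostic noise accumulates.

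### 6.2. Myopic heuristic

The myopic heuristic of Deo et al. (2013) sees the $C$ patients with the largest one-period benefit $\pi_h(a)(Q-\mathrm{Id})\int_0^\delta e^{tA}b\,dt$.

**THEOREM 4.** *Let $K\ge2$ and let $A$ have distinct diagonal entries. For almost every $(Q,b,c)$ that has an interval plan, there is $\kappa>0$ such that the myopic heuristic satisfies $\bar J-J\ge\kappa I$ whenever $C\le\kappa I$.*

Table 1 combines Theorems 1–4.

**Table 1** Total loss per unit time as $I\to\infty$ with $C=O(\sqrt I)$, for almost every instance with an interval plan

| Policy | Use of observations | $J^*-J$ |
|---|---|---|
| Myopic heuristic ($K\ge2$) | Ranks all patients every period | $\Theta(I)$ |
| Any fixed template with $\nu=O(1)$ | Chooses patients within labels | $\Omega(I^{1/3})$ |
| Adaptive template | Books at each visit and adjusts future labels | $O(1)$ |

## 7. Conclusion and future work

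For the instances covered here, bounded loss requires the allocation of capacity to respond to the health of the population. That response can be confined to the mix of slots offered well in the future. Individual patients can be booked first come, first served within their diagnosis.

The results have several limits:

- They concern one severity level and long-run averages. Start-up can cost order $I$.
- The constants are not explicit, so we make no claim about small panels.
- Theorem 1 gives no asymptotic guarantee when $C$ is proportional to $I$.
- Definition 1 excludes instances whose relaxed optimum requires immediate repeat visits, randomization between intervals, or leaving patients unseen.

Extending the analysis to the excluded instances is open. So is the question whether fixed templates can attain the exponent $1/3$.

## Appendix

Throughout, $B$ and $\kappa$ denote large and small positive constants that may change from line to line. Let $k$ be the new diagnosis at a visit, and put
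$$M(t)=\sum_{\text{visits by }t}\big(e_k-\pi_h(a)\big).$$
Given all earlier observations, $k$ has law $\pi_h(a)$. Taking the visits of an epoch one at a time, $M$ is therefore a martingale with increments bounded by $1$. Let $p_0>0$ be the least entry of $\pi_h(a)$ over all $h$ and $a\in[\tau_h/2,2\tau_h]$.

### A. Proofs of theoretical results in Section 4

**Proof for Proposition 1**

Between visits, $\pi_h(a)V$ decreases at rate $\pi_h(a)b-b_K$. At a visit it jumps by $r_k+(e_k-\pi_h(a))V$. It is bounded, so
$$\mathbb E[\text{QALYs in }[0,T]]=Ib_KT+\mathbb E\sum_{\text{visits}}r_k+O(I). \tag{5}$$
Replacing $r_k$ by $r_h$ changes the sum by $O(I)$.

Let $\Psi(t)=\sum_i(w_{h_i}+\gamma a_i)$, summed over the current records. By (1), a visit changes $\Psi$ by
$$w_k-w_h-\gamma a=(e_k-\pi_h(a))w+\lambda-r_h-\ell_h(a).$$
Consequently,
$$\Psi(T)-\Psi(0)=\gamma IT+\sum_{\text{visits}}\big(\lambda-r_h-\ell_h(a)\big)+M(T)w. \tag{6}$$
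There are $cIT+O(C)$ slots by time $T$. Solving (6) for $\sum r_h$ and substituting in (5) gives (2).

Finally, $\ell_h'(a)=-\pi_h(a)\xi$ vanishes at the interior minimum $\tau_h$, and $\xi_K=-\gamma\ne0$. ∎

**Proof for Proposition 2**

Let $\eta=\frac12\min_{h<K}(r_K-r_h)$. Consider the box of column vectors $y$ with $y_K=0$ and $|y_h-(r_K-r_h)|\le\eta$ for $h<K$. For $\gamma>0$ define
$$m_h(y)=\min_{a\ge0}\{\gamma a+\pi_h(a)y\},\qquad(\mathcal Ty)_h=r_K-r_h+m_h(y)-m_K(y).$$
Taking $a=\gamma^{-1/2}$ shows that $m_h\to0$ uniformly on the box as $\gamma\downarrow0$. Since $\pi_h(a)y\ge\eta\,\pi_h(a)_0>0$, all minimizers tend to infinity uniformly.

Also, $|m_h(y)-m_h(y')|\le(1-\pi_h(a)_K)|y-y'|$, where $a$ is a minimizer for $y$ or for $y'$. For small $\gamma$, the map $\mathcal T$ is therefore a $\frac12$-contraction of the box into itself. Its fixed point $y$ is continuous in $\gamma$. With $w=-y$ and $\lambda=r_K-m_K(y)>0$, condition (1) holds at the minimizers.

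For $j<K$, the positive function $\pi_h(a)_j$ is a finite linear combination of terms $a^ne^{-\alpha a}$ with $\alpha>0$. Its dominant coefficient is positive, so its second derivative is positive for large $a$. Hence, for small $\gamma$, each minimizer $\tau_h$ is unique, is continuous in $\gamma$, and has $\ell_h''(\tau_h)>0$.

The load $\sum_hf_h\le1/\tau_{\min}$ is positive and continuous in $\gamma$, and it tends to zero. It therefore takes every sufficiently small value $c$. ∎

### B. Proofs of theoretical results in Section 5

**Proof for Lemma 1**

We use the following theorem (Pandolfi 1975, Olbrot 1978). Consider $x'(t)=\mathcal Lx_t+\mathcal Bp(t)$, where $\mathcal L:C([-R,0],\mathbb R^n)\to\mathbb R^n$ is bounded and linear and $\mathcal B$ is a matrix. Suppose that
$$\operatorname{rank}\,[\,s\,\mathrm{Id}-\mathcal L(e^{s\cdot}\mathrm{Id}),\ \mathcal B\,]=n\qquad\text{whenever }\operatorname{Re}s\ge0.$$
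Then some bounded linear feedback $p(t)=Fx_t$ makes the equation exponentially stable.

Take state $(q,u)\in\mathcal H^2$ and input $u'$. The input spans the second factor. The rank condition thus requires that
$$(q,u)\mapsto q\,(s\,\mathrm{Id}-D\Pi A)-e^{-sL}u\,(\Pi-\mathrm{Id}-G\Pi A)$$
map the complexification of $\mathcal H^2$ onto that of $\mathcal H$. A column $z$ annihilates the range exactly when both vectors in (4) are constant. It annihilates $\mathcal H$ exactly when it is constant. So the rank condition is (R). ∎

The next two lemmas concern a single cycle. Here $M$ is formed from *recorded* diagnoses, is zero before time $0$, and is stopped at $\theta$. By Step 4, it is still a martingale. We assume $C\le\varepsilon I$ and $\delta\|F\|\le\frac12$. The constants in these lemmas do not depend on $\varepsilon$.

**LEMMA 2.** *For small $\varepsilon$, we have $\sup_{t\le\theta}|v(t)|\le2\varepsilon I$, and every slot up to $\theta$ is filled. A class-$h$ ticket issued at time $\sigma\le\theta$ belongs to a slot at time $\sigma+a$, where $\tau_h/2\le a\le2\tau_h$ and*
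$$If_h(a-\tau_h)=q_h(\sigma)-\int_\sigma^{\sigma+a}u_h(t-L)\,dt+O(C). \tag{7}$$
*In particular, that slot is already labelled when the ticket is handed out.*

*Proof.* Just before any epoch $t\le\theta$, the number of waiting class-$h$ patients is $N_h+q_h(t-\delta)\ge N_h-\varepsilon I\ge C$. By induction, all slots are filled and $q\in\mathcal H$.

Up to $\theta-\delta$ we have $|v|\le\varepsilon I$. During the last period, $q$ changes by at most $C$ and $u$ by at most $\frac12\sup_{t\le\theta}|v(t)|$. This gives the bound $2\varepsilon I$.

For small $\varepsilon$, each $Y_h$ is therefore increasing up to time $\theta+L$. In Step 2, each label goes to a class with positive deficit, so all deficits stay above $-1$. After each epoch they sum to zero. Thus $|S-Y|\le K$ at epochs, and
$$|S(t)-Y(t)|\le K+C\qquad(t\le\theta+L). \tag{8}$$

Extend $X$ and $S$ by $Ift$ for $t<0$. If the ticket has number $m$, then $m=N_h+X_h(\sigma)+O(C)$. By (8), for $0\le a\le2\tau_h$,
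$$S_h(\sigma+a)-m=If_h(a-\tau_h)-q_h(\sigma)+\int_\sigma^{\sigma+a}u_h(t-L)\,dt+O(C).$$
The right side is $If_h(a-\tau_h)+O(\varepsilon I)$. It is negative at $a=\tau_h/2$ and positive at $a=2\tau_h$, so the slot lies between these times. At its epoch the left side belongs to $[0,C)$, which proves (7). ∎

Let $\Phi$ be the fundamental matrix of the stable equation in Lemma 1. For some $\beta>0$, both $\Phi(t)$ and its almost-everywhere derivative are bounded by $Be^{-\beta t}$ for $t>0$ (Hale and Verduyn Lunel 1993). Let $W(t)$ be the oscillation of $M$ on $[t-R,t]$, and put
$$\widetilde W(t)=\sup_{\sigma\le t}e^{-\beta(t-\sigma)/2}W(\sigma),\qquad \widetilde v(t)=\sup_{\sigma\le t}e^{-\beta(t-\sigma)/2}|v(\sigma)|.$$

**LEMMA 3.** *For small $\varepsilon$ and all $t\le\theta$, we have $\widetilde v(t)\le B(C+\widetilde W(t))$.*

*Proof.* We first bound the error in (3). Fix $0\le t_1\le t_2\le\min(t_1+1,\theta)$, and set
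$$\rho=C+\sup_{[t_2-R,\,t_2]}|v|\le3\varepsilon I,\qquad \mathcal E=\varepsilon\rho+C+W(t_2).$$
By (7), every visit in $[t_1-2\tau_{\max},t_2]$ has
$$|a-\tau_h|\le B\rho/I\le B\varepsilon. \tag{9}$$
From $q=X-S$, $f\Pi=f$ and (8), for $0\le\sigma\le\sigma'\le\theta$,
$$q(\sigma')-q(\sigma)=\int_\sigma^{\sigma'}u(t-L)(\Pi-\mathrm{Id})\,dt+\sum_{\text{visits in }(\sigma,\sigma']}(\pi_h(a)-\Pi_h)+M(\sigma')-M(\sigma)+O(C). \tag{10}$$
The sum has at most $cI(\sigma'-\sigma)+C$ terms. Since $q=0$ at negative times, (9) and (10) give
$$|q(\sigma')-q(\sigma)|\le B\big(|\sigma'-\sigma|\rho+C+W(t_2)\big)\qquad\text{on }[t_1-2\tau_{\max},t_2].$$

For a visit at $t\in(t_1,t_2]$, apply this bound to the times $t-a$ and $t-\tau_h$. Then (7) becomes $If_h(a-\tau_h)=d_h(t)+O(\mathcal E)$. Taylor's formula and (9) yield
$$\pi_h(a)-\Pi_h=\frac{d_h(t)}{If_h}\,\Pi_hA+O(\mathcal E/I). \tag{11}$$

To sum (11) over visits, split $S_h=Y_h+(S_h-Y_h)$. The first part contributes
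$$\frac1{If_h}\int_{t_1}^{t_2}d_h\,dY_h=\int_{t_1}^{t_2}d_h\,dt+O(\varepsilon\rho).$$
On $[t_1,t_2]$, both the supremum and the total variation of $d_h$ are $O(I)$. Integration by parts and (8) therefore give
$$\frac1{If_h}\int_{(t_1,t_2]}d_h\,d(S_h-Y_h)=O(C).$$

Define the residual
$$\zeta(t)=q(t)-\int_0^t\big[u(\sigma-L)(\Pi-\mathrm{Id})+d(\sigma)\Pi A\big]\,d\sigma,$$
with $\zeta=0$ before time $0$. Substituting the preceding estimates in (10) shows that $|\zeta(t_2)-\zeta(t_1)|\le B\mathcal E$.

The process $v$ solves the integrated closed-loop equation with zero history and forcing $(\zeta,0)$. Variation of constants gives
$$v(t)=\int_{(0,t]}(d\zeta(\sigma),0)\,\Phi(t-\sigma).$$
Integrating by parts on successive unit intervals, we obtain
$$|v(t)|\le B\sum_{j\ge0}e^{-\beta j}\Big(\varepsilon\sup_{[t-j-R,\,t-j]}|v|+C+W(t-j)\Big).$$
Apply this at each $\sigma\le t$, multiply by $e^{-\beta(t-\sigma)/2}$, and take the supremum. The result is $\widetilde v(t)\le B(\varepsilon\widetilde v(t)+C+\widetilde W(t))$. Choosing $B\varepsilon\le\frac12$ proves the lemma. ∎

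**Proof for Theorem 1**

Fix $\varepsilon$ as in Lemmas 2 and 3, and then take $\kappa$ small. The hypothesis $C\le\kappa I$ implies both assumptions of those lemmas, as well as $I\ge1/\kappa$. Lemma 2 gives feasibility and firm dates. All estimates for a cycle below are conditional on the history before it.

*Timing errors.* An interval of length $R+1$ contains $O(I)$ slots. By Burkholder's maximal inequality, the oscillation of $M$ on it has fourth moment at most $BI^2$. Summing over such intervals with geometric weights gives $\mathbb E\widetilde W(t)^4\le BI^2$.

By (7) and Lemma 3, a visit at time $t\le\theta$ satisfies
$$\ell_h(a)\le B(a-\tau_h)^2\le B(C+\widetilde W(t))^2/I^2.$$
Since $\theta\le I+\delta$, there are $O(I^2)$ slots to consider. Hence
$$\mathbb E\sum_{\text{visits by }\theta}\ell_h(a)\le B(I+C^2). \tag{12}$$

*Cycle length.* If $\theta<I$, then $|v|$ has exceeded $\varepsilon I$. For small $\kappa$, Lemma 3 then forces $W(t)\ge\varepsilon I/B$ for some $t\le I$. A union bound over $O(I)$ intervals, with the fourth moment estimate, bounds this probability by $B/(\varepsilon^4I)\le\frac12$. So the expected cycle length is at least $I/2$.

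*Reward.* Identity (6) applies to the recorded process. All slots up to $\theta$ are filled and all ages are at most $2\tau_{\max}$. By optional stopping and (12),
$$\mathbb E\Big[(\gamma+\lambda c)I\theta-\sum_{\text{visits by }\theta}r_k\Big]\le B(I+C^2).$$

At each visit with a provisional record, the draw matches the true diagnosis with probability at least $p_0$. The expected number of such visits is at most $I/p_0$. Replacing recorded by true diagnoses therefore costs $O(I)$, and the cycle has $O(I)$ expected overrides. The rest of the cycle lasts at most $L+\delta$ and contains $I$ visits, so it also costs $O(I)$.

The expected shortfall of a cycle is thus at most $B(1+C^2/I)$ times its expected length. Sum over the cycles that start before $T$. Cycle lengths are bounded independently of $T$, so the last cycle is negligible as $T\to\infty$. Equation (5) completes the proof. ∎

**Proof for Theorem 2**

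We use that $\ker A$ consists of the constant vectors and that the range of $A$ is $\{x:x_K=0\}$. If $\operatorname{rank}\Pi=K$, then $\xi$ spans $\ker\Pi$.

*(a) The case $s=0$.* Suppose $\operatorname{rank}\Pi=K$ and both vectors in (4) are constant. Then $\Pi Az=x\mathbf 1$ for a scalar $x$, so $Az=x\mathbf 1+y\xi$ for a scalar $y$. Coordinate $K$ gives $x=y\gamma$, and hence $z-yw$ is constant.

By (1), the second vector in (4) equals
$$y(\Pi w-w-\gamma\tau)=y(\lambda\mathbf 1-r).$$
The vector $r$ is not constant, because $r_0=0$ and $fr>0$. Thus $y=0$ and $z$ is constant.

*(b) Reduction for $s\ne0$.* Suppose a nonconstant $z$ violates (R) at $s$. Add a constant to $z$ so that $sz=D\Pi Az$. Since $G=(\mathrm{Id}-D)/s$, the second condition reads $\Pi z-\Pi Az/s=x\mathbf 1$. The nonconstant vector $U=z-x\mathbf 1$ then satisfies
$$\Pi(s\,\mathrm{Id}-A)U=0,\qquad U-D\Pi U\ \text{ is constant}. \tag{13}$$

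*(c) Two states.* Let $K=1$ and $\alpha=-A_{00}$. The singular stochastic matrix $\Pi$ has two equal rows $\mu$, so (a) applies. Here $\mu_0=e^{-\alpha\tau_0}=Q_{10}e^{-\alpha\tau_1}$, and therefore $\tau_1\le\tau_0$. Equation (13) gives
$$U_1-U_0=(e^{-s\tau_1}-e^{-s\tau_0})\,\mu U,\qquad s\,\mu U=\alpha\mu_0(U_1-U_0).$$
Since $U_1\ne U_0$, it follows that $1=\alpha\mu_0\int_{\tau_1}^{\tau_0}e^{-sa}da$. The right side has modulus at most $\alpha\tau_0e^{-\alpha\tau_0}<1$, a contradiction.

*(d) Change of parameters.* Fix $A$. We claim that it suffices to exclude a null set of pairs $(Q,\xi)$ with $\xi_K<0$.

Each $\tau_h$ is a zero of the analytic function $a\mapsto\pi_h(a)\xi$, which tends to $\xi_K\neq0$. Its zeros are countable, and each is a simple zero of the function or of one of its derivatives. By the implicit function theorem, all possible $\tau$ lie on countably many local analytic branches $\tau(Q,\xi)$.

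On a branch, the instance is recovered analytically from $(Q,\xi,b_K)$:

- $\gamma=-\xi_K$, and $Aw=\xi+\gamma\mathbf 1$ determines $w$ up to a constant.
- The equalities in (1), with $r_0=0$, determine $\lambda$ and $r$.
- $(Q-\mathrm{Id})V=r$ and $V_K=0$ determine $V$, and then $b=b_K\mathbf 1-AV$.
- $c=\sum_hf_h$.

The map $(Q,\xi,b_K)\mapsto(Q,b,c)$ is smooth between spaces of equal dimension, so it takes null sets to null sets. This proves the claim.

The exceptional sets below are projections of Borel sets. They are thus Lebesgue measurable, and Fubini's theorem applies. We discard the null set $\xi_0=\xi_1$.

*(e) Strictness.* Fix $Q$. For $a>0$, the vectors $\pi_h(a)$ and $\pi_h(a)A$ are independent: the first sums to one, and the second is nonzero and sums to zero. If $\ell_h''(\tau_h)=0$, then $\xi$ lies in a smooth one-parameter family of subspaces of codimension two. Their union is null.

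Every zero of $\ell_h$ maximizes $(\int_0^a\pi_h(t)\,dt)\,\xi$ over $a\ge0$. The maximum is a finite convex function of $\xi$ on $\{\xi_K<0\}$. Two maximizers give distinct subgradients, since the entries of $\int_0^a\pi_h$ sum to $a$. A convex function is differentiable almost everywhere, so this case is also null.

*(f) Rank.* Fix $\xi$. We show by induction that, for almost every $Q$ and every choice of positive zeros $\tau_j$, the rows $\Pi_0,\dots,\Pi_{K-1}$ are independent.

Let $1\le h<K$. Fix the earlier rows of $Q$ and one of the countably many choices of their zeros. Let $\Sigma$ be the affine hull of $\Pi_0,\dots,\Pi_{h-1}$, which has dimension $h-1$. If $\Pi_h$ depends on these rows, then $\Pi_h\in\Sigma$. Since $Q_{hK}=0$, we then have
$$Q_h=pe^{-aA}\quad\text{for some }(a,p)\in\mathbb R\times\Sigma\text{ with }(pe^{-aA})_K=0.$$
The analytic function $(pe^{-aA})_K$ is positive at $(0,\Pi_0)$. Its zero set is therefore null in the $h$-dimensional space $\mathbb R\times\Sigma$. The resulting rows $Q_h$ form a null subset of their $h$-dimensional simplex. Hence $\operatorname{rank}\Pi=K$ almost everywhere.

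*(g) The case $s\neq0$, $K\ge2$.* The eigenvalues of $A$ are real and nonpositive. When $\operatorname{rank}\Pi=K$, equation (13) thus makes $U$ a nonzero multiple of $U(s)=(s\,\mathrm{Id}-A)^{-1}\xi$. It also requires that the numbers
$$g_h(s)=U_h(s)-e^{-s\tau_h}\Pi_hU(s)$$
be equal for all $h$.

Fix $\xi$, all rows of $Q$ except the last, and $\tau_0,\tau_1$. The function $g_1-g_0$ is analytic on $\mathbb C\setminus(-\infty,0]$. It is not identically zero, because $sg_h(s)\to\xi_h$ as $s\to+\infty$. So only countably many $s$ are candidates. Fix one.

Let $\Sigma'=\{p:p\mathbf 1=1,\ p\xi=0\}$, an affine space of dimension $K-1$. If $g_K(s)=g_0(s)$, then $Q_K=pe^{-aA}$ for some $(a,p)\in\mathbb R\times\Sigma'$ with
$$e^{-sa}\,pU(s)=U_K(s)-g_0(s). \tag{14}$$

Suppose the left side were constant on $\mathbb R\times\Sigma'$. Then $pU(s)=0$ on $\Sigma'$, so $U(s)$ would be a multiple of $\xi$, and $\xi$ would be an eigenvector of $A$. Since $\xi_K\neq0$, its eigenvalue would be zero, making $\xi$ constant. This contradicts $\xi_0\ne\xi_1$.

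Thus (14) defines a null subset of a $K$-dimensional space, and the corresponding rows $Q_K$ form a null set. Together with (a) and (d)–(f), this proves the theorem. ∎

### C. Proofs of theoretical results in Section 6

For a strict plan, continuity and $\gamma>0$ give
$$\ell_h(a)\ge\kappa\min\{(a-\tau_h)^2,\ |a-\tau_h|\}\qquad(a\ge0). \tag{15}$$

**Proof for Theorem 3**

Let $\Lambda=\max(1,\bar J-J+\nu)$. We may assume $\Lambda\le I^{1/3}$. The *rate* of a cumulative quantity means the upper limit of its expectation at time $T$, divided by $T$.

By (2), the empty slots, the overrides, $\sum\ell_h(a)$ and $\sum_ia_i(T)$ all have rate at most $B\Lambda$. By (15) and the Cauchy–Schwarz inequality, $\sum_{\text{visits}}|a-\tau_h|$ has rate at most $B\sqrt{I\Lambda}$.

*(a) The template nearly determines the potential.* Put $\bar a=\tau_{\max}+1$ and $\varphi_h(a)=w_h+\gamma\min(a,\bar a)$. Define
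$$\widehat\Psi(t)=\sum_i\varphi_{h_i}(a_i(t)),\qquad \overline\Psi(t)=\sum_{\substack{\text{slots at }t'\text{ with label }h:\\ t'-\tau_h\le t<t'}}\varphi_h(t-t'+\tau_h).$$
The function $\overline\Psi$ is deterministic.

Match each interval between a patient's visits with the slot that ends it. The functions $\varphi_h$ are bounded and Lipschitz. The two matched contributions therefore differ in $L^1(dt)$ by at most $B|a-\tau_h|$, plus $B$ if the visit is an override. An empty slot contributes at most $B$. Intervals still open at $T$ contribute at most $B\sum_ia_i(T)$ on $[0,T]$, and slots after $T$ contribute $O(I)$. Hence
$$\int_0^T|\widehat\Psi-\overline\Psi|\,dt\quad\text{has rate at most }B\sqrt{I\Lambda}. \tag{16}$$

*(b) Upper bound on the noise.* In (6), write $\Psi=\widehat\Psi+\gamma\sum_i(a_i-\bar a)^+$. Also replace $\sum_{\text{visits}}(\lambda-r_h)$ by the corresponding deterministic sum over labelled slots. This gives
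$$M(t)w=\widehat\Psi(t)+(\text{a deterministic function of }t)+\Gamma(t),$$
where the total variation of $\Gamma$ on $[0,T]$ is at most
$$B\Big(\#\text{empty slots}+\#\text{overrides}+\sum_{\text{visits}}\big[\ell_h(a)+(a-\bar a)^+\big]+\sum_ia_i(T)\Big).$$
By (15), $(a-\bar a)^+\le B\ell_h(a)$. So this variation has rate at most $B\Lambda$.

For $H\ge\max(1,1/c)$, let $Z_t=(M(t+H)-M(t))w$. Since $\mathbb EZ_t=0$, we have $\mathbb E|Z_t|\le2\,\mathbb E|Z_t-x|$ for every deterministic $x$. Together with (16), this yields
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|Z_t|\,dt\le B\big(\sqrt{I\Lambda}+H\Lambda\big). \tag{17}$$

*(c) Lower bound on the noise.* The vector $w$ is not constant, since $\Pi Aw=\gamma\mathbf 1\ne0$. A visit with $a\in[\tau_h/2,2\tau_h]$ therefore adds conditional variance at least $\kappa$ to $Mw$. Slots without such a visit have rate at most $B\Lambda$, which is below $cI/2$ for large $I$. Thus, for all large $T$, the time average of $\mathbb EZ_t^2$ is at least $\kappa IH$.

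A window of length $H$ has at most $2cIH$ slots, so $\mathbb EZ_t^4\le B(IH)^2$. Apply Hölder's inequality in the form
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2},$$
with $t$ uniform on $[0,T]$. The left side of (17) is then at least $\kappa\sqrt{IH}$.

We conclude that $\kappa\sqrt{IH}\le B(\sqrt{I\Lambda}+H\Lambda)$. Taking $H$ to be a sufficiently large constant multiple of $\Lambda$ gives $\sqrt{I\Lambda}\le B\Lambda^2$. Hence $\Lambda\ge\kappa I^{1/3}$. For large $I$ this exceeds $1$, which proves the theorem. ∎

**Proof for Theorem 4**

Let $\psi=(Q-\mathrm{Id})b$. As $\delta\to0$, the myopic index divided by $\delta$ converges uniformly to $\pi_h(a)\psi$. By the proof of Theorem 2, we may assume that the plan is strict, $\operatorname{rank}\Pi=K$ and $\xi_0\ne\xi_1$.

*(a) Generically, $\Pi\psi$ is not constant.* If it is constant, then $\psi\in\operatorname{span}(\mathbf 1,\xi)$. Since $\psi_0=0$, this gives
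$$\psi_K(\xi_1-\xi_0)=\psi_1(\xi_K-\xi_0). \tag{18}$$

Use the parameters of part (d) of that proof. Fix $\xi$, and fix $Q_j$ and $\tau_j$ for $j<K$. These determine $\gamma$, $\lambda$, $w$ up to a constant, and $V_j-V_0$ for $j<K$. Also fix a positive $p\in\Sigma'$. Let $\tau_K=a$ and $Q_K=y(a)=pe^{-aA}$, and write $x=V_K-V_0$.

Call a finite linear combination of functions $e^{\alpha a}$ an *exponential sum*. Since $A$ is diagonalizable, the entries of $y$ are exponential sums. Equating $r_K=yV-V_K$ with $r_K=\lambda+\gamma a+w_K-pw$ gives
$$(1-y_K)\,x=E_1(a)-\gamma a$$
for an exponential sum $E_1$.

Next, $\psi_K=-yAV$, while $\psi_1=Q_{10}(b_0-b_1)$ is affine in $x$ with fixed coefficients. So (18) reads $E_2(a)x=E_3(a)$ for exponential sums $E_2,E_3$, with
$$E_2=(\xi_1-\xi_0)(yA)_K+\text{constant}.$$
The function $E_2$ is not identically zero, because $(yA)_K$ is positive at $a=0$ and tends to zero as $a\to-\infty$. Eliminating $x$ gives
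$$\gamma aE_2=E_1E_2-(1-y_K)E_3.$$
The functions $ae^{\alpha a}$ and $e^{\alpha a}$ are linearly independent, so this is not an identity in $a$. It has countably many solutions for each $p$. The exceptional pairs $(a,p)$ are therefore null, and so are the exceptional rows $Q_K$ and the exceptional instances.

*(b) If $\Pi_j\psi>\Pi_{j'}\psi$, the loss is linear.* Choose $0<\eta<\tau_{\min}/8$ so that, for small $\delta$, record $(j,a)$ has a larger index than record $(j',a')$ whenever $|a-\tau_j|\le7\eta$ and $|a'-\tau_{j'}|\le\eta$.

Call a visit *punctual* if $|a-\tau_h|\le\eta$. Divide time into blocks of length $\eta$. Call a block *rich* if every diagnosis is given in it to some patient whose next visit is punctual.

Choose an integer $m$ with $m\eta+\tau_{j'}\in[\tau_j-5\eta,\tau_j-4\eta]$. Blocks $n$ and $n+m$ cannot both be rich. Otherwise, take such a patient with diagnosis $j$ from block $n$, and one with diagnosis $j'$ from block $n+m$. When the second returns, the first has age in $[\tau_j-7\eta,\tau_j-2\eta]$ and is not seen, despite having the larger index. Hence at least half of all blocks are not rich in the long run.

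For small $\delta$, each block contains at least $N=cI\eta/2$ visits. If a block is not rich, one of the following occurs:

1. At least $N/2$ of its visits are not punctual.
2. Some coordinate of $M$ changes over the block by at least $p_0N/4$.
3. At least $p_0N/4$ of its visits are not followed by a punctual visit.

Indeed, if the first two events fail, every diagnosis is given at least $p_0N/4$ times.

The second event has probability $O(1/I)$ by Chebyshev's inequality. By (2) and (15), nonpunctual visits have rate at most $B(\bar J-J)$, and at any time at most $I$ visits still await a successor. The long-run expected fraction of blocks that are not rich is therefore at most $B(\bar J-J+1)/I$. Since this fraction is at least $\frac12$, we obtain $\bar J-J\ge\kappa I$ whenever $C\le\kappa I$, for a sufficiently small $\kappa$. ∎
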